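\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\def\ZZ{\mathbb Z}
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\sdeg}{sdeg}

\begin{document}

\title[Homogeneous and monomial parts: a short proof]{Homogeneous parts of ideals and monomial parts of right ideals in free algebras: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hofstadler, Raab, and Regensburger showed that two kinds of subideals in a finitely generated free algebra over a field can be obtained by introducing tag variables and eliminating them again: the homogeneous part of a two-sided ideal, for a grading given by an integer matrix, and the monomial part of a right ideal.
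We deduce both theorems from a single lemma on group rings, whose proof needs only one linear map and the cancellation law.
In particular, the theory of separating pseudogradings, which was developed for the monomial case, is no longer required.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When identities of linear operators are encoded as noncommutative polynomials, a claim about the operators may amount to the existence of an element of prescribed shape in an ideal.
To search for such an element, one first passes to a subideal that contains all candidates.
Two natural choices are the \emph{homogeneous part} and the \emph{monomial part}, which are generated by the homogeneous elements and by the monomials of the ideal, respectively.

For commutative polynomials, both can be found by multiplying the indeterminates by tag variables and then eliminating the tags.
This method appears for monomials in \cite[Algorithm~4.4.2]{SST00} and for matrix gradings in \cite[Tutorial~50]{KR05}, and Miller~\cite{Mil16} explains it in terms of torus actions.
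Hofstadler, Raab, and Regensburger~\cite{HRR22} transferred it to the free algebra.
Using commuting tags, they obtain the homogeneous part of a two-sided ideal for any grading by an integer matrix \cite[Theorem~4.4]{HRR22}.
Using tags that do not commute with each other, they obtain the monomial part of a right ideal \cite[Theorem~5.4]{HRR22}.
These are the main results of the respective sections of that paper, and the procedures given there for enumerating Gr\"obner bases of the two subideals rest on them.

In each theorem, the work lies in showing that the elimination does not produce too many polynomials.
The proofs in \cite{HRR22} do this in two steps.
Specializing the tags to $1$ shows that the result lies in the given ideal, and a second argument shows that it is a homogeneous, respectively monomial, ideal.
Since no matrix grading distinguishes $x_1x_2$ from $x_2x_1$, the second step is considerably longer for monomials.
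It introduces separating pseudogradings and s-homogeneous ideals, proves a decomposition property for such ideals, constructs a pseudograding with values in a free group, and transports it to a quotient algebra.
We do not know of any other proof in the literature.

In this paper, we prove both theorems as stated in \cite{HRR22} by one direct argument.
Given a polynomial $f$ that survives the elimination, we multiply $f$ by the tag of one of its monomials, discard every term whose tag does not match its monomial, and erase the remaining tags.
What is left is a homogeneous component of $f$, or a single term of $f$ if the tags do not commute.
By the cancellation law for tags, it belongs to the ideal we started with.
This is Lemma~\ref{lemma tags} below.
Section~\ref{sec homogeneous} applies it to a free abelian group and Section~\ref{sec monomial} to a free group.

Several of the ingredients have earlier sources.
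The easy inclusion in each theorem is proved as in \cite{HRR22}.
The idea of reading tags in a free group also comes from there, and our matching condition corresponds to the condition $\sdeg = 1$ in that paper.
Tagging a homogeneous element by its degree is the usual way to view a grading as a coaction, see~\cite{CM84}.
Projections onto the diagonal, like our map $E$, are familiar from group $C^*$-algebras \cite[Chapter~8]{Pis03}, and we use $E$ in the way a Reynolds operator is used in invariant theory \cite[Section~2.1]{Stu93}.
Our contribution is the observation that this projection replaces both steps of the earlier proofs.
No result of the cited works is needed in the proofs below.

\section{Preliminaries and notation}

Throughout, $K$ is a field and $X = \{x_1,\dots,x_n\}$.
We write $\<X>$ for the free monoid of \emph{monomials} in $X$ and $K\<X>$ for the free algebra.
All algebras and their homomorphisms are unital.
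As in \cite{HRR22}, an ideal is two-sided unless stated otherwise, and right ideals carry a subscript $\rho$.
Thus, a subset $F$ of an algebra generates the ideal $(F)$ and the right ideal $(F)_\rho$.
For sets $Y,Z$ of indeterminates, we put $[Y,Z] \coloneqq \{yz - zy \mid y \in Y, z \in Z\}$.

For a matrix $A \in \ZZ^{n \times k}$ with rows $a_1,\dots,a_n$, let $\deg_A \colon \<X> \to \ZZ^k$ be the monoid homomorphism with $\deg_A(x_i) = a_i$.
A polynomial is \emph{homogeneous} of degree $\alpha \in \ZZ^k$ if $\deg_A(m) = \alpha$ for every monomial $m$ occurring in it.

\begin{definition}
The \emph{homogeneous part} $\hom_A(I)$ of an ideal $I \subseteq K\<X>$ is the ideal generated by the homogeneous elements of $I$.
The \emph{monomial part} $\mon(I_\rho)$ of a right ideal $I_\rho \subseteq K\<X>$ is the right ideal generated by $I_\rho \cap \<X>$.
\end{definition}

The \emph{extensions} of $I$ and $I_\rho$ along an algebra homomorphism $\psi \colon K\<X> \to \mathcal{C}$ are
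\[
	I^\psi \coloneqq (\psi(I)) \subseteq \mathcal{C} \qquad\text{and}\qquad I_\rho^\psi \coloneqq (\psi(I_\rho))_\rho \subseteq \mathcal{C}.
\]
They are already generated by the image of any generating set of $I$, respectively any right generating set of $I_\rho$.
If $\mathcal{C}$ is a quotient of a free algebra whose indeterminates include $X$, we write $\overline f$ for the class of $f$ in $\mathcal{C}$ and, for $H \subseteq \mathcal{C}$, we abbreviate
\[
	H \cap K\<X> \coloneqq \{f \in K\<X> \mid \overline f \in H\}.
\]
This is a (right) ideal of $K\<X>$ whenever $H$ is a (right) ideal of $\mathcal{C}$.

Finally, for a multiplicative group $G$, the \emph{group ring} $K\<X>[G]$ is the algebra with $K$-basis $\{mg \mid m \in \<X>, g \in G\}$ and product $(mg)(m'g') = (mm')(gg')$.
It contains $K\<X>$ and $G$, and the elements of $K\<X>$ commute with those of $G$.

\section{Removing tags}\label{sec tags}

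In this section, we fix a group $G$ and a monoid homomorphism $d \colon \<X> \to G$.
We think of $d(m)$ as the \emph{tag} of the monomial $m$.
Attaching to each monomial its tag defines an algebra homomorphism
\[
	\delta \colon K\<X> \to K\<X>[G], \qquad m \mapsto m\,d(m).
\]
A polynomial $f = \sum_m c_m m \in K\<X>$ is the sum of its \emph{components}
\[
	f_\gamma \coloneqq \sum_{d(m) = \gamma} c_m m, \qquad \gamma \in G.
\]

\begin{lemma}\label{lemma tags}
Let $I_\rho \subseteq K\<X>$ be a right ideal.
If $f \in K\<X>$ lies in the right ideal $(\delta(I_\rho))_\rho$ of $K\<X>[G]$, then $f_\gamma \in I_\rho$ for all $\gamma \in G$.
\end{lemma}

\begin{proof}
Define a $K$-linear map $E \colon K\<X>[G] \to K\<X>$ on the basis by
\[
	E(mg) \coloneqq \begin{cases} m & \text{if } g = d(m), \\ 0 & \text{otherwise.} \end{cases}
\]
For $u,m \in \<X>$ and $g \in G$, we have $\delta(u)\,mg = (um)(d(u)g)$, and $d(u)g = d(um)$ holds if and only if $g = d(m)$.
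Hence $E(\delta(u)\,mg) = u\,E(mg)$, and by linearity
\begin{equation}\label{eq linear}
	E(\delta(p)\,h) = p\,E(h) \qquad \text{for all } p \in K\<X>,\ h \in K\<X>[G].
\end{equation}
Now write $f = \sum_i \delta(p_i)h_i$ with $p_i \in I_\rho$ and $h_i \in K\<X>[G]$.
The definition of $E$ and \eqref{eq linear} give
\begin{equation}\label{eq cofactors}
	f_\gamma = E(f\gamma) = \sum_i p_i\,E(h_i\gamma) \in I_\rho.
\end{equation}
\end{proof}

Formula~\eqref{eq cofactors} also provides explicit cofactors for each component, as we now illustrate.

\begin{example}
Let $G$ be the free group on $g_1,g_2$, let $d(x_i) = g_i$, and let $I_\rho = (x_1 - 1, x_2)_\rho$.
The polynomial $f = x_1x_2 + x_2$ can be written as
\[
	f = \delta(x_1 - 1)\,h_1 + \delta(x_2)\,h_2, \qquad h_1 = x_2g_1^{-1}, \quad h_2 = g_2^{-1}g_1^{-1} + g_2^{-1}.
\]
For $\gamma = g_1g_2$, we find $E(h_1\gamma) = E(x_2g_2) = x_2$ and $E(h_2\gamma) = E(1 + g_2^{-1}g_1g_2) = 1$.
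So \eqref{eq cofactors} reads $x_1x_2 = (x_1 - 1)x_2 + x_2$, which certifies that the monomial $x_1x_2$ lies in $I_\rho$.
\end{example}

\section{Homogeneous part}\label{sec homogeneous}

Let $A \in \ZZ^{n \times k}$ have rows $a_1,\dots,a_n$.
With new indeterminates $T = \{t_1,\dots,t_k\}$ and $T^{-1} = \{t_1^{-1},\dots,t_k^{-1}\}$, let $\mathcal{A}$ be the quotient of $K\<X,T,T^{-1}>$ by the ideal generated by
\[
	[X \cup T \cup T^{-1}, T \cup T^{-1}] \cup \{1 - t_jt_j^{-1} \mid j = 1,\dots,k\}.
\]
The classes $\overline{t_j}$ are central units of $\mathcal{A}$, so we can set $t^\alpha \coloneqq \overline{t_1}^{\,\alpha_1} \cdots \overline{t_k}^{\,\alpha_k}$ for $\alpha \in \ZZ^k$.
We consider the algebra homomorphism
\[
	\overline\varphi_A \colon K\<X> \to \mathcal{A}, \qquad x_i \mapsto \overline{x_i}\,t^{a_i}.
\]
The following statement is \cite[Theorem~4.4]{HRR22}.

\begin{theorem}\label{thm homogeneous}
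For every ideal $I \subseteq K\<X>$ and every $A \in \ZZ^{n \times k}$, we have
\[
	\hom_A(I) = I^{\overline\varphi_A} \cap K\<X>.
\]
\end{theorem}

\begin{proof}
If $f \in I$ is homogeneous of degree $\alpha$, then $\overline f = \overline\varphi_A(f)\,t^{-\alpha} \in I^{\overline\varphi_A}$.
Since the right hand side of the claim is an ideal, it contains $\hom_A(I)$.

Conversely, let $f \in I^{\overline\varphi_A} \cap K\<X>$.
Take for $G$ the free abelian group on $g_1,\dots,g_k$, and let $d(m) = g_1^{\alpha_1} \cdots g_k^{\alpha_k}$ with $\alpha = \deg_A(m)$.
The substitution $x_i \mapsto x_i$, $t_j^{\pm 1} \mapsto g_j^{\pm 1}$ respects the relations of $\mathcal{A}$.
The resulting homomorphism $\mathcal{A} \to K\<X>[G]$ sends $\overline f$ to $f$ and each $\overline\varphi_A(p)$ to $\delta(p)$, so $f$ lies in the ideal $(\delta(I))$.
This ideal equals $(\delta(I))_\rho$, because $G$ is central in $K\<X>[G]$ and therefore
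\begin{equation}\label{eq central}
	mg\,\delta(p) = \delta(mp)\,d(m)^{-1}g \qquad \text{for all } m \in \<X>,\ g \in G,\ p \in I.
\end{equation}
By Lemma~\ref{lemma tags}, all components $f_\gamma$ lie in $I$.
They are homogeneous and add up to $f$, so $f \in \hom_A(I)$.
\end{proof}

\section{Monomial part}\label{sec monomial}

To tell all monomials apart, we use one tag for each indeterminate and no longer let the tags commute with each other.
So, let $T = \{t_1,\dots,t_n\}$ and $T^{-1} = \{t_1^{-1},\dots,t_n^{-1}\}$, and let $\mathcal{B}$ be the quotient of $K\<X,T,T^{-1}>$ by the ideal generated by
\[
	[X,T] \cup \{1 - t_jt_j^{-1} \mid j = 1,\dots,n\}.
\]
Note that these relations only make $t_j^{-1}$ a right inverse of $t_j$, and that they include no commutators with $T^{-1}$.
We consider the algebra homomorphism
\[
	\overline\varphi \colon K\<X> \to \mathcal{B}, \qquad x_i \mapsto \overline{x_it_i}.
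\]
The following statement is \cite[Theorem~5.4]{HRR22}.

\begin{theorem}\label{thm monomial}
For every right ideal $I_\rho \subseteq K\<X>$, we have
\[
	\mon(I_\rho) = I_\rho^{\overline\varphi} \cap K\<X>.
\]
\end{theorem}

\begin{proof}
If $m = x_{i_1} \cdots x_{i_l} \in I_\rho$, then $\overline\varphi(m) = \overline{m\,t_{i_1} \cdots t_{i_l}}$, and hence
\[
	\overline m = \overline\varphi(m)\,\overline{t_{i_l}^{-1} \cdots t_{i_1}^{-1}} \in I_\rho^{\overline\varphi}.
\]
Since the right hand side of the claim is a right ideal, it contains $\mon(I_\rho)$.

Conversely, let $f \in I_\rho^{\overline\varphi} \cap K\<X>$.
Take for $G$ the free group on $g_1,\dots,g_n$, and let $d(x_i) = g_i$.
The substitution $x_i \mapsto x_i$, $t_j^{\pm 1} \mapsto g_j^{\pm 1}$ respects the relations of $\mathcal{B}$.
The resulting homomorphism $\mathcal{B} \to K\<X>[G]$ sends $\overline f$ to $f$ and each $\overline\varphi(p)$ to $\delta(p)$, so $f \in (\delta(I_\rho))_\rho$.
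By Lemma~\ref{lemma tags}, all components $f_\gamma$ lie in $I_\rho$.
As words in $g_1,\dots,g_n$ without inverses are reduced, $d$ is injective, and the nonzero components are just the terms of $f$.
Thus every monomial occurring in $f$ lies in $I_\rho$, and $f \in \mon(I_\rho)$.
\end{proof}

\begin{remark}
We close with two comments on the scope of Theorem~\ref{thm monomial}.
\begin{enumerate}
	\item Reversing all words turns it into the version for left ideals given in \cite[Remark~5.13]{HRR22}, in which the relations $1 - t_j^{-1}t_j$ replace $1 - t_jt_j^{-1}$.
	\item An example in \cite[Section~5]{HRR22} shows that the theorem fails if a two-sided ideal is extended as a two-sided ideal.
	The proofs above show where the argument breaks down.
	Lemma~\ref{lemma tags} concerns right ideals, and the reduction \eqref{eq central} to that case requires commuting tags, whereas $d$ can be injective for $n \geq 2$ only if the tags do not commute.
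\end{enumerate}
\end{remark}

\end{document}
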